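# Horizon-Free Reinforcement Learning for Linear Mixture MDPs Needs Many Policy Updates

Claude

*Autonomous unpublished manuscript*

## Abstract

When the total reward of an episode is at most one, a $d$-dimensional linear mixture Markov decision process (MDP) can be learned with regret $\tilde O(d\sqrt K+d^2)$ over $K$ episodes, with the horizon $H$ entering only through logarithms (Zhou and Gu, 2022). The algorithm updates its policy after every episode. We determine how many of these updates are needed. With $J$ rounds of adaptivity, finding a policy of fixed accuracy takes $H^{(d-1)/(2J)}$ episodes, up to logarithmic factors, for all fixed $d$ and $J$. Thus no bounded number of rounds permits horizon-free learning, although one round does so for linear bandits and tabular MDPs. For $H\ge K$ and $\mathrm{poly}(d,\log H)\le\kappa\le\sqrt K/8$, the number of batches necessary and sufficient for regret $\kappa\sqrt K$ is $\Theta\big(d\log H/\log K+\log(\log K/\log\kappa)\big)$. The lower bounds hold with two actions, polynomially many states and a fixed initial state.

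## 1 Introduction

A reinforcement learning (RL) algorithm consumes episodes, and it also consumes *policy updates*. Each update means solving a planning problem and deploying the result, while the episodes between two updates can run in parallel. Bandits need very few updates. In a linear bandit with fixed arms, one batch of pulls identifies a good arm, and $O(\log\log K)$ batches give near-optimal regret (Ruan et al., 2021).

Work on *horizon-free* RL, where guarantees depend at most polylogarithmically on $H$, has shown that long episodes cost few extra samples when the total reward is at most one. In tabular MDPs this needs no adaptivity: Li et al. (2021) explore with policies listed in advance, and their sample size is independent of $H$. For linear mixture MDPs, Zhou and Gu (2022) obtained the regret $\tilde O(d\sqrt K+d^2)$ with an efficient algorithm, together with a lower bound $\Omega(d\sqrt K)$. Their algorithm replans in every episode. However, their analysis shows that its covariance matrices jump in only $\tilde O(d)$ episodes, which suggests that most updates are unnecessary. We therefore ask:

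<p align="center"><i>How few policy updates can a horizon-free algorithm for linear mixture MDPs make?</i></p>

We answer this question with matching lower and upper bounds.

- **Limited adaptivity makes the cost of the horizon polynomial.** With $J$ rounds, finding an $\epsilon$-optimal policy takes $\tilde\Omega(H^{(d-1)/(2J)}/\epsilon)$ episodes for fixed $d$ and $J$. This holds even if the learner decides on the fly when each round ends, and even if its policies adapt within an episode.
- **The exponent is exact.** A $J$-batch algorithm attains $\tilde O(H^{(d-1)/(2J)})$ at fixed accuracy on every linear mixture MDP. Consequently, learning from $\mathrm{poly}(d,\log H)$ episodes takes $\Theta(d\log H/\log(d\log H))$ rounds when $H\ge d^3$.
- **The batch complexity of regret.** For $H\ge K$ we determine, up to absolute constants, how many batches are needed for each regret level between $\mathrm{poly}(d,\log H)\sqrt K$ and $K/8$. For very long horizons we also obtain the leading constant.
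- **Two structural results drive the upper bounds.** The law of a whole trajectory is linear in the parameter up to an error of the order of a squared Hellinger distance, with no factor of $H$. Moreover, about $H^{(d-1)/2}$ parameters approximate all others under all policies at once.

Table 1 compares these results with earlier ones.

**Table 1.** Adaptivity and sample size. Episode counts are for fixed accuracy.

| Model | Rounds | Guarantee |
|---|---|---|
| Linear bandits (Ruan et al., 2021) | $O(\log\log K)$ | regret $\tilde O(\mathrm{poly}(d)\sqrt K)$ |
| Tabular MDPs (Li et al., 2021) | $1$ | episodes independent of $H$ |
| Linear mixture MDPs (Zhou and Gu, 2022) | $K$ | regret $\tilde O(d\sqrt K+d^2)$ |
| Linear mixture MDPs (**Corollary 5.6(a)**) | $J$ | $\tilde\Theta(H^{(d-1)/(2J)})$ episodes |
| Linear mixture MDPs, $H\ge K$ (**Corollary 5.6(c)**) | $\Theta\big(\frac{d\log H}{\log K}+\log\frac{\log K}{\log\kappa}\big)$ batches | regret $\kappa\sqrt K$ |

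**Notation.** We write $[n]=\{1,\dots,n\}$, and $\log$ is the natural logarithm. For distributions on a countable set, $\mathrm{TV}$ is the total variation distance, and
$$D(P,Q)=\tfrac12\sum(\sqrt P-\sqrt Q)^2=1-\sum\sqrt{PQ}$$
is the squared Hellinger distance. The symbols $O,\Omega,\Theta$ and $\mathrm{poly}$ hide absolute constants. A tilde also hides logarithmic factors, which may depend on any parameters declared fixed.

## 2 Related Work

**Horizon-free RL.** Jiang and Agarwal (2018) conjectured that the sample complexity of RL is polynomial in $H$. Wang et al. (2020) refuted this for tabular MDPs, and later work removed $H$ altogether (Li et al., 2021; Zhang et al., 2022a; Zhou et al., 2026). Horizon-free bounds for linear mixture MDPs are due to Zhang et al. (2021), Kim et al. (2022), Zhou and Gu (2022) and Zhao et al. (2023). Wang et al. (2024) treat general model classes through maximum likelihood and Hellinger distances. These function approximation algorithms all replan in every episode.

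**Limited adaptivity.** The $\log\log K$ batch complexity of bandits is due to Perchet et al. (2016) and Gao et al. (2019). The closest lower bounds to ours are $\Omega(H/\log_{|\mathcal A|}K+\log\log K)$ batches for tabular MDPs (Zhang et al., 2022b) and $\tilde\Omega(H)$ deployments for linear MDPs (Huang et al., 2022). Both concern time-inhomogeneous models, which have new unknown parameters at every step. They therefore give no growth with $H$ when the total number of parameters is fixed. Xiong et al. (2024) give rarely switching algorithms for a class containing linear mixture MDPs, with bounds polynomial in $H$.

**Techniques.** Our lower bound is a noisy analogue of the one for parallel search in a sorted table (Snir, 1985). It is expressed through the Shtarkov sum, whose logarithm is also called maximal leakage (Issa et al., 2020). Our elimination argument follows the sampling lemma of Clarkson (1995) and Gärtner and Welzl (2001), applied to a quantity resembling the star number of Hanneke and Yang (2015). Lemma 5.1 is a nonasymptotic relative of Le Cam's local expansion of likelihood ratios. A covering bound like Lemma 5.2, with a dimension-dependent constant, underlies the polynomial meshes of Dai and Prymak (2024). Our proof of that lemma adapts the Dudley and Bronshtein–Ivanov device of discretizing points and normals together.

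## 3 Preliminaries

### 3.1 Episodic linear mixture MDPs

We use the model of Zhou and Gu (2022), with $d,H\ge2$. The state space $\mathcal S$ is countable, the action space $\mathcal A$ is finite, and the reward $r:\mathcal S\times\mathcal A\to[0,1]$ is known.

**Assumption 3.1 (Bounded total reward).** Under every policy, $\sum_{h=1}^Hr(s_h,a_h)\le1$ almost surely.

**Assumption 3.2 (Linear mixture MDP).** The transition kernel is $\mathbb P(s'|s,a)=\langle\phi(s'|s,a),\theta^*\rangle$, where $\phi$ is known, $\theta^*\in\mathbb R^d$ and $\|\theta^*\|_2\le B$. For all $V:\mathcal S\to[0,1]$ and all $(s,a)$, the vector $\phi_V(s,a)=\sum_{s'}\phi(s'|s,a)V(s')$ has norm at most one.

All episodes start from the same state $s_1$. Let $V^\pi$ be the expected total reward of a policy $\pi$, and let $V^*=\max_\pi V^\pi$. A policy is *$\epsilon$-optimal* if $V^\pi\ge V^*-\epsilon$. If $\pi^k$ is played in episode $k$, then $\mathrm{Regret}(K)=\sum_{k=1}^K(V^*-V^{\pi^k})$.

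### 3.2 Rounds and batches

A policy may choose its action from the whole history of the current episode. All randomization is supplied by the algorithm's random seed.

**Definition 3.3.** A *$J$-round algorithm* works in at most $J$ rounds. At the start of a round, it uses all earlier data to assign a policy to every remaining episode. It plays these policies in order and may end the round after any episode, based on everything observed so far. It is a *$J$-batch algorithm* if the length of each round is also fixed when that round starts.

Any algorithm that switches its policy at most $J-1$ times is a $J$-round algorithm. Our main lower bound applies to all $J$-round algorithms. Our algorithms are batched, and they use only the class $\Pi_0$ of deterministic Markov policies, which contains an optimal policy.

## 4 Lower Bounds under Limited Adaptivity

Throughout this section, let
$$\lambda=\lceil\log(8H)\rceil,\qquad q=\Big\lfloor\sqrt{H/(17\lambda d^2)}\Big\rfloor .$$

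**Theorem 4.1.** Suppose $q\ge1$. For each statement below there is a family of MDPs on which it holds. The members of the family satisfy Assumptions 3.1 and 3.2 with $B=2$, share $\phi$ and $r$, and have two actions and $O(H^3)$ states.

(i) Let $0<\epsilon\le1/4$. If a $J$-round algorithm uses at most $K$ episodes and, on every member, returns an $\epsilon$-optimal policy with probability at least $1/2$, then
$$(1+56\,\epsilon d\lambda^{3/2}K)^J\ge q^{d-1}/4 .$$

(ii) Let $1\le R<K/4$. If a $J$-round algorithm has $\mathbb E[\mathrm{Regret}(K)]\le R$ on every member, then
$$(71\,d\lambda^{3/2}R)^{J-1}\ge q^{d-1}/6 .$$

**Remark 4.2.** For fixed $d$ and $J\ge2$, part (ii) gives regret $\tilde\Omega(\min\{K,H^{(d-1)/(2J-2)}\})$. Its instances are convex combinations of $d$ known deterministic MDPs. Already for a mixture of two such MDPs, an algorithm that switches policy once has regret $\tilde\Omega(\min\{K,\sqrt H\})$.

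Batched algorithms also face the usual bandit obstruction. The next proposition is the argument of Gao et al. (2019), carried out in our model.

**Proposition 4.3.** Let $R\ge1$. If a $J$-batch algorithm has $\mathbb E[\mathrm{Regret}(K)]\le R$ on all MDPs satisfying Assumptions 3.1 and 3.2 with $B=2$, then $K\le(17J^2R)^{2-2^{1-J}}$.

### 4.1 Proof sketch

The hard MDP is a lock with $d-1$ stages, which is entered with a known probability $p$. Stage $i$ has a coin whose bias is one of $q$ values, indexed by $g_i\in[q]$. The agent names an index. The MDP then flips the coin repeatedly and ends the attempt as soon as the flips contradict that index. Passing every stage earns the reward.

A guess that is off by $j$ is dismissed after a $1/j^2$ fraction of the flips. An episode therefore resolves the bias finely only near the guess. The next lemma makes this precise. Here $P_g^\pi$ denotes the law of the trajectory under the key $g\in[q]^{d-1}$, and $V_g^\pi$ and $V_g^*$ are the corresponding values.

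**Lemma 4.4.** For every $p\in(0,1]$ there is a family indexed by $g\in[q]^{d-1}$, of the kind described in Theorem 4.1, with $V^*_g\ge3p/4$ for all $g$. For every policy $\pi$,
$$\sum_gV_g^\pi\le\frac{4p}3,\qquad\sum_{g}\mathrm{TV}(P_g^\pi,P_{g^+}^\pi)\le\ell:=14\,pd\lambda^{3/2}.$$
Here $g^+$ is the lexicographic successor of $g$, and the second sum omits the last key.

So the $q^{d-1}$ keys call for different policies, yet each single policy sees them as a curve of length at most $\ell$. Lengths add within a round and multiply only across rounds.

**Lemma 4.5.** Fix the seed of a $J$-round algorithm that uses at most $K$ episodes, and let $\mathbf P_g$ be the law of all its observations under the key $g$. Then $\sum_y\max_g\mathbf P_g(y)\le(1+K\ell)^J$.

Finding the key requires this sum to be of order $q^{d-1}$, which gives Theorem 4.1. The full proofs are in Appendix A.

## 5 Matching Upper Bounds for Linear Mixture MDPs

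Let $\mathcal M$ be the set of all $\theta$ with $\|\theta\|_2\le B$ for which $\langle\phi,\theta\rangle$ is a transition kernel. This set is known, compact and convex. Since probabilities sum to one, its affine dimension is at most $d-1$.

For $\theta\in\mathcal M$ and $\pi\in\Pi_0$, let $P_\theta^\pi$ be the law of the trajectory, and let $V_\theta^\pi$ be the mean of $\min\{1,\sum_hr(s_h,a_h)\}$ under that law. Then $V^\pi_{\theta^*}=V^\pi$. We write $D_\pi(\theta,\theta')=D(P^\pi_\theta,P^\pi_{\theta'})$. For a finitely supported distribution $\mu$ on policies, we write $D_\mu=\mathbb E_{\pi\sim\mu}D_\pi$. This is the squared Hellinger distance between the joint laws of policy and trajectory. Finally, let
$$\Gamma=10^4d^2,\qquad\Lambda=256\,\Gamma^2d^3 .$$

**Horizon-free linearization.** The law $P_\theta^\pi$ is a polynomial of degree $H$ in $\theta$. Nevertheless, its deviation from linearity has a bound that does not involve $H$.

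**Lemma 5.1.** Let $\theta,\theta_0,\dots,\theta_k\in\mathcal M$ with $k\le d$. Suppose $\theta-\theta_0=\sum_{j=1}^kc_j(\theta_j-\theta_0)$ with $|c_j|\le1$. Then for every $\pi\in\Pi_0$, both
$$\Big\|P^\pi_\theta-P^\pi_{\theta_0}-\sum_{j=1}^kc_j\big(P^\pi_{\theta_j}-P^\pi_{\theta_0}\big)\Big\|_1\qquad\text{and}\qquad D_\pi(\theta,\theta_0)$$
are at most $\Gamma\sum_{j=1}^kD_\pi(\theta_j,\theta_0)$.

**A small set of candidates.** A Euclidean grid would need spacing of order $1/H$, because transition probabilities can be close to zero. That would double the exponent in our bounds. The next lemma avoids this loss for every $\mathcal M$.

**Lemma 5.2.** For every $\beta\in(0,1)$ there is a set $\mathcal N_\beta\subseteq\mathcal M$ with
$$|\mathcal N_\beta|\le\Big(5d\log(2dH/\beta)\sqrt{H/\beta}\Big)^{d-1}$$
such that each $\theta\in\mathcal M$ has some $\theta'\in\mathcal N_\beta$ with $\sup_{\pi\in\Pi_0}D_\pi(\theta,\theta')\le\beta$.

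**Verification without adaptivity.** A proposed parameter can be checked against all policies by playing one fixed mixture.

**Lemma 5.3.** Let $\mathcal N\subseteq\mathcal M$ be finite, let $\theta_0\in\mathcal N$, let $\emptyset\ne\Pi\subseteq\Pi_0$, and let $\alpha>0$. There is a finitely supported distribution $\mu$ on $\Pi$ such that, for all $\theta\in\mathcal N$,
$$D_\mu(\theta,\theta_0)\le\alpha\quad\Longrightarrow\quad\sup_{\pi\in\Pi}D_\pi(\theta,\theta_0)\le\Gamma d^2\alpha .$$

Algorithm 1 verifies $m$ random candidates in parallel. If all of them fail, the same data leave only about a $d/m$ fraction of the other candidates. It uses the sample size $t(\beta,\delta)=\lceil C_0d\beta^{-1}\log(dH/(\beta\delta))\rceil$, where $C_0$ is a large absolute constant.

> **Algorithm 1: Guess and verify (one batch)**
>
> **Input:** finite sets $\mathcal C\subseteq\mathcal N\subseteq\mathcal M$, a policy class $\Pi$, and parameters $\beta,m,\delta$.
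>
> 1. For each $\theta\in\mathcal N$, fix a distribution $\mu(\theta)$ from Lemma 5.3 with $\theta_0=\theta$ and $\alpha=64\Gamma d\beta$.
> 2. Draw $\theta_1,\dots,\theta_m$ independently and uniformly from $\mathcal C$, and set $\mu_i=\mu(\theta_i)$.
> 3. For each $i$, play $t(\beta,\delta)$ independent draws from $\mu_i$, and compute the estimate $\tilde\theta_i$ of Lemma C.1.
> 4. If $D_{\mu_i}(\theta_i,\tilde\theta_i)\le49\Gamma d\beta$ for some $i$, **accept** one such $\theta_i$.
> 5. Otherwise **reject**, and keep in $\mathcal C$ only those $\theta$ with $D_{\mu_i}(\theta,\tilde\theta_i)\le9\beta$ for all $i$.

**Theorem 5.4.** For all $J\ge1$ and $\epsilon\in(0,1)$, there is a $J$-batch algorithm that returns an $\epsilon$-optimal policy with probability at least $0.9$ and uses at most
$$\frac{\zeta}{\epsilon^2}\Big(\frac{\zeta H}{\epsilon^2}\Big)^{\frac{d-1}{2J}}$$
episodes, where $\zeta=\mathrm{poly}(d,\log(H/\epsilon))$.

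To control regret, we alternate Algorithm 1 with policy elimination. A model with squared Hellinger error $\epsilon$ predicts values only to within about $\sqrt\epsilon$. By Lemma 5.1, one more batch corrects these predictions to within about $\epsilon$. Each guess therefore needs only about $1/\epsilon$ episodes, so a batch of regret $R$ can hold almost $R$ guesses.

**Theorem 5.5.** Let $2\sqrt K\le R\le K$, and set
$$J_0=\frac{(d-1)\log H}{2\log R},\qquad J_1=\log_2\frac{\log K}{\log(R/\sqrt K)} .$$
There is an algorithm with $J_0+O(\sqrt{J_0}+d+J_1)$ batches and $\mathbb E[\mathrm{Regret}(K)]\le\mathrm{poly}(d,\log(KH))\,R$.

**Corollary 5.6.** Consider the worst case over MDPs satisfying Assumptions 3.1 and 3.2, for any $B\ge2$.

(a) Fix $d$, $J$ and $\epsilon\le1/4$. Finding an $\epsilon$-optimal policy with probability $0.9$ in $J$ rounds takes $\tilde\Theta(H^{(d-1)/(2J)})$ episodes.

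(b) Let $H\ge d^3$ be sufficiently large. To find a $1/4$-optimal policy with probability $0.9$ from $\mathrm{poly}(d,\log H)$ episodes, $\Theta(d\log H/\log(d\log H))$ rounds are necessary and sufficient.

(c) There is an absolute constant $C$ such that, if $H\ge K$ and $(d\log H)^C\le\kappa\le\sqrt K/8$, then the least number of batches that achieves expected regret $\kappa\sqrt K$ is
$$\Theta\Big(\frac{d\log H}{\log K}+\log\frac{\log K}{\log\kappa}\Big).$$

**Remark 5.7.** For long horizons the leading constants in Theorems 4.1(ii) and 5.5 agree. Fix $d$, and let $K,H\to\infty$ with $\log K\log\log K=o(\log H)$ and $\log\log H=o(\log K)$. Then $(1+o(1))(d-1)\log H/\log K$ rounds are necessary and sufficient for regret $K^{1/2+o(1)}$.

## 6 Conclusion

Horizon-free learning of linear mixture MDPs depends on adaptivity. With $J$ rounds, the horizon costs $H^{(d-1)/(2J)}$ episodes up to logarithmic factors, and for long horizons sublinear regret requires on the order of $d\log H/\log K$ policy updates.

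Our upper bounds serve to show that these limits are exact. They assume a fixed initial state, are not computationally efficient, and lose polynomial factors in $d$. We have not determined the joint dependence on $H$ and $\epsilon$, nor whether the additive $O(d)$ in Theorem 5.5 is needed when $H\ll K$.

## Appendix A. Proof of Main Results in Section 4

### A.1 Proof of Lemma 4.4

**Construction.** Let $n=16\lambda dq^2$, and let $w(x)=(q+x)^2/(4dq^2)\le1/d$ for $x\in[q]$. Consecutive values of $\sqrt{w(x)}$ differ by $\sigma=1/(2q\sqrt d)$, and $n\sigma^2=4\lambda$. Under the key $g$, coin $i$ lands heads with probability $w(g_i)$. The dynamics are as follows.

- From $s_1$, the process moves to stage 1 with probability $p$, and to an absorbing sink otherwise.
- Stage $i\in[d-1]$ begins with a counter $x=1$. One action increases $x$, and the other starts a test with the current $x$. At $x=q$, both actions start the test.
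- During the test, each step flips coin $i$, whatever the action. The state records $i$, $x$, the number $t$ of flips and the number $S_t$ of heads. If $|\sqrt{S_t}-\sqrt{t\,w(x)}|>\sqrt\lambda$, the process moves to the sink. If it survives $n$ flips, it moves to stage $i+1$.
- Stage $d$ is a single state, which pays reward 1 and leads to the sink. All other rewards are zero.

Assumption 3.1 holds, and there are $O(H^3)$ states. A successful attempt takes at most $2+(d-1)(q+n)\le17\lambda d^2q^2\le H$ steps.

For $j\in[d]$, let $\mathbb P_j$ be the kernel in which coin $i$ lands heads exactly when $i=j$. It is deterministic when $p=1$. The true kernel is $\sum_jw_j\mathbb P_j$, where $w_j=w(g_j)$ for $j<d$ and $w_d=1-\sum_{j<d}w_j$. Set
$$\phi_j=\frac{\mathbb P_j}{\sqrt{2d}},\quad\theta^*_j=\sqrt{2d}\,w_j\quad(j<d),\qquad\phi_d=\frac{\mathbb P_d}{\sqrt2},\quad\theta^*_d=\sqrt2\,w_d .$$
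Then $\|\phi_V\|_2\le1$ and $\|\theta^*\|_2\le2$, so Assumption 3.2 holds.

**One test.** Let $\delta_0=1/(4H)\ge2e^{-\lambda}$. If $x=g_i$, Lemma D.2 and a union bound show that the test is passed with probability at least $1-n\delta_0$. Hence $V_g^*\ge p(1-H\delta_0)=3p/4$.

Now suppose $|x-g_i|=j\ge1$. Let $t_j=\lceil n/j^2\rceil$, so that $t_j\le\min\{n,2n/j^2\}$. We have
$$\big|\sqrt{t_jw(x)}-\sqrt{t_jw(g_i)}\big|=\sqrt{t_j}\,j\sigma\ge2\sqrt\lambda .$$
Surviving flip $t_j$ therefore requires $|\sqrt{S_{t_j}}-\sqrt{t_jw(g_i)}|\ge\sqrt\lambda$, which has probability at most $\delta_0$.

**Sum of values.** For a fixed $x$, the passing probabilities sum over $g_i$ to at most $1+q\delta_0$. The law of the trajectory up to the start of test $i$ depends only on $g_{<i}=(g_1,\dots,g_{i-1})$. By induction on $i\in[d]$,
$$\sum_{g_{<i}}P^\pi_g(\text{stage }i\text{ is reached})\le p(1+q\delta_0)^{i-1}\le pe^{1/4}\le\frac{4p}3,\tag{A.1}$$
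where we used $dq\le H$. The case $i=d$ is the first inequality of the lemma.

**Length.** Let $i$ be the first coordinate where $g$ and $g^+$ differ, so that $g_i^+=g_i+1$. The triple $(i,g_{<i},g_i)$ determines the pair $(g,g^+)$. Couple the two trajectories so that they agree until test $i$ starts, and so that they agree forever if they enter the sink together.

Condition on test $i$ starting with the guess $x$. If $x=g_i$, we bound the probability of disagreement by 1. If $|x-g_i|=j\ge1$, we couple the first $t_j$ flips optimally. Both biases are at most $1/2$, so the square roots of the probabilities of tails differ by at most $\sigma$. One flip therefore has squared Hellinger distance at most $\sigma^2$. By Lemma D.1, the two sequences of flips differ with probability at most $\sigma\sqrt{2t_j}\le4\sqrt\lambda/j$.

If the sequences agree and the test under $g$ has failed by flip $t_j$, then the trajectories are identical. So the conditional probability of disagreement is at most $4\sqrt\lambda/j+\delta_0$. For every $x$, the sum of these bounds over $g_i$ is at most
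$$1+q\delta_0+8\sqrt\lambda\,(1+\log q)\le10\lambda^{3/2}.$$
We average over $x$, sum over $g_{<i}$ using (A.1), and sum over $i$. The total is at most $(d-1)(4p/3)\cdot10\lambda^{3/2}\le\ell$. ∎

### A.2 Proof of Lemma 4.5

Fix the data of the earlier rounds. This fixes at most $K$ policies for the current round. Let $Q_g$ be the law of the observations in this round under the key $g$. These observations are a function of independent trajectories, one for each assigned policy. Total variation is subadditive over products and cannot increase under a map, so $\sum_g\mathrm{TV}(Q_g,Q_{g^+})\le K\ell$.

If $g^0$ is the first key, then for every outcome $y$,
$$\max_gQ_g(y)\le Q_{g^0}(y)+\sum_g\max\{Q_{g^+}(y)-Q_g(y),0\}.$$
Summing over $y$ gives $\sum_y\max_gQ_g(y)\le1+K\ell$. The law $\mathbf P_g$ is a product of at most $J$ such conditional laws. We bound the maximum of the product by the product of the maxima, and then sum out the rounds from last to first. ∎

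### A.3 Proof of Theorem 4.1

Draw $g$ uniformly. It suffices to prove the averaged bounds for each value of the seed.

(i) Take $p=4\epsilon$. A policy that is $\epsilon$-optimal for $g$ has $V_g^\pi\ge p/2$. Since $\sum_gV_g^\pi\le4p/3$, a policy or a mixture of policies is $\epsilon$-optimal for at most two keys. By Lemma 4.5, the average success probability is at most $2(1+K\ell)^J/q^{d-1}$. This must be at least $1/2$.

(ii) Take $p=1$ and $k=\lfloor4R\rfloor+1\le\min\{K,5R\}$. Consider an episode $k'\le k$. For $b\in[J]$, let $\pi_b$ be the policy that round $b$ assigns to episode $k'$, or a fixed default policy if round $b$ has not started by that episode. Then $\pi_b$ is determined by the first $b-1$ rounds, truncated at $k$ episodes. Lemmas 4.4 and 4.5 give
$$\mathbb E\,V_g^{\pi_b}\le\frac43\cdot\frac{(1+k\ell)^{b-1}}{q^{d-1}} .$$
The policy actually played is one of the $\pi_b$, and $1+k\ell\ge2$. Its expected value is therefore at most $\frac83(1+k\ell)^{J-1}/q^{d-1}$.

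If $(1+k\ell)^{J-1}\le q^{d-1}/6$, each of the first $k$ episodes has expected regret at least $3/4-4/9>1/4$. The total then exceeds $R$, a contradiction. The claim follows because $1+k\ell\le71d\lambda^{3/2}R$. ∎

### A.4 Proof of Proposition 4.3

From $s_1$, let two actions lead to a one-time reward of 1 with probabilities $1/2+\Delta$ and $1/2-\Delta$. This is a mixture of two deterministic kernels. Dividing the kernels by $\sqrt2$, multiplying the weights by $\sqrt2$ and padding with zeros gives Assumption 3.2.

Let $A=17J^2R$ and $T_b=A^{2-2^{1-b}}$, so that $T_0=1$ and $T_b=A\sqrt{T_{b-1}}$. Suppose $K>T_J$. Let $E_b$ be the event that $b$ is the first index for which batch $b$ ends after time $T_b$. These events partition the sample space, so when $\Delta=0$ some $E_b$ has probability at least $1/J$.

The seed and the first $\lfloor T_{b-1}\rfloor$ outcomes determine whether $E_b$ occurs. On $E_b$, they also determine the actions in at least $T_b$ episodes. Let $Q_0$ and $Q_\pm$ be their joint laws for $\Delta=0$ and $\Delta=\pm\Delta_0$, where $\Delta_0=1/(8J\sqrt{T_{b-1}})$.

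Each outcome contributes at most $4\Delta_0^2$ to $\mathrm{KL}(Q_\pm\|Q_0)$. Pinsker's inequality gives $\mathrm{TV}(Q_\pm,Q_0)\le1/(4J)$, so $\min\{Q_+,Q_-\}$ has mass at least $1/(2J)$ on $E_b$. Each action loses $2\Delta_0$ under one of the two signs. Adding the two regrets gives $2R\ge\Delta_0T_b/J=17R/8$, a contradiction. ∎

## Appendix B. Proof of the Structural Lemmas

### B.1 Proof of Lemma 5.1

Write $P=P_\theta^\pi$ and $P_j=P^\pi_{\theta_j}$. Let $D_j=D(P_j,P_0)$ and $\bar D=\sum_{j\ge1}D_j$. Let $\bar P=P_0+\sum_jc_j(P_j-P_0)$, and let $\mathbb E_0$ denote expectation under $P_0$.

On a trajectory with $P_0>0$, let $1+\xi_{j,h}$ be the ratio of the probabilities of the $h$-th transition under $\theta_j$ and $\theta_0$. Since the kernel is linear in the parameter,
$$L_j:=\frac{P_j}{P_0}=\prod_h(1+\xi_{j,h}),\qquad L:=\frac P{P_0}=\prod_h(1+\xi_h),\qquad\xi_h=\sum_jc_j\xi_{j,h}.$$
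Define $Y_j=\sum_h\xi_{j,h}^2$, $W_j=(L_j-1)^2+Y_j$ and $W=\sum_jW_j$.

**Step 1: $\mathbb E_0\min\{1,W\}\le60\bar D$.** We have $\min\{1,(L_j-1)^2\}\le9(\sqrt{L_j}-1)^2$ and $\mathbb E_0(\sqrt{L_j}-1)^2\le2D_j$. So the first part of $W_j$ contributes at most $18D_j$.

For $\xi\ge-1$,
$$(1+\xi/2)^2=1+\xi+\xi^2/4\ge(1+\xi)\big(1+\min\{1,\xi^2\}/8\big).$$
Taking square roots gives $1+\xi/2\ge\sqrt{1+\xi}\,(1+\min\{1,\xi^2\}/20)$. The product $\prod_h(1+\xi_{j,h}/2)$ is the likelihood ratio of the parameter $(\theta_0+\theta_j)/2\in\mathcal M$, so its mean is at most one. Hence
$$1\ge\mathbb E_0\Big[\sqrt{L_j}\,\big(1+\min\{1,Y_j\}/20\big)\Big].$$
Since $\mathbb E_0\sqrt{L_j}=1-D_j$, we obtain $\mathbb E_0[\sqrt{L_j}\min\{1,Y_j\}]\le20D_j$. The inequality $1\le2\sqrt{L_j}+(\sqrt{L_j}-1)^2$ then gives $\mathbb E_0\min\{1,Y_j\}\le42D_j$. Summing over $j$ completes the step.

**Step 2: typical trajectories.** Let $G=\{P_0>0,\ W\le1/(16d)\}$. On $G$, Cauchy–Schwarz gives $\sum_h\xi_h^2\le dW$. All of $|\xi_h|$, $|\xi_{j,h}|$ and $|L_j-1|$ are then at most $1/4$. Using $|\log(1+x)-x|\le x^2$ for $|x|\le1/2$, we get
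$$\Big|\log L-\sum_h\xi_h\Big|\le dW,\qquad\Big|\sum_h\xi_{j,h}-(L_j-1)\Big|\le W_j .$$
For the second bound, compare both terms with $\log L_j$.

Let $X=\sum_jc_j(L_j-1)$. Then $|\log L-X|\le2dW$ and $|X|\le\sqrt{dW}\le1/4$, so $|\log L|\le\frac32\sqrt{dW}$. Since $|e^y-1-y|\le y^2$ for $|y|\le1$,
$$|L-1-X|\le5dW,\qquad(\sqrt L-1)^2\le(L-1)^2\le6dW .$$
By Step 1,
$$\sum_G|P-\bar P|\le300d\bar D,\qquad\sum_G(\sqrt P-\sqrt{P_0})^2\le360d\bar D .$$

**Step 3: the remaining trajectories.** Markov's inequality gives $P_0(G^c)\le960d\bar D$. From $P_j\le2P_0+2(\sqrt{P_j}-\sqrt{P_0})^2$ we get $P_j(G^c)\le2P_0(G^c)+4D_j$. Therefore
$$\sum_{G^c}|\bar P|\le(1+3d)P_0(G^c)+4\bar D\le3844d^2\bar D .$$
Both $P$ and $\bar P$ have total mass one, so
$$P(G^c)\le\sum_{G^c}|\bar P|+\sum_G|P-\bar P|\le4144d^2\bar D .$$
Adding these bounds gives $\|P-\bar P\|_1\le8288d^2\bar D$. Likewise, $2D(P,P_0)\le360d\bar D+P(G^c)+P_0(G^c)\le5464d^2\bar D$. ∎

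We will use the following consequence twice.

**Corollary B.1.** For any $\theta_0,\theta_1,\dots,\theta_d\in\mathcal M$, there is an $i\in[d]$ such that, for every $\mu$,
$$D_\mu(\theta_i,\theta_0)\le\Gamma\sum_{j\in[d]\setminus\{i\}}D_\mu(\theta_j,\theta_0).$$

*Proof.* The $d$ vectors $\theta_j-\theta_0$ lie in a space of dimension at most $d-1$, so they satisfy a nontrivial linear relation. Let $i$ be the index of a coefficient of largest absolute value. Apply Lemma 5.1 with $\theta=\theta_i$, and average over $\pi\sim\mu$. ∎

### B.2 Proof of Lemma 5.2

Let $k\le d-1$ be the affine dimension of $\mathcal M$. The case $k=0$ is trivial. By Lemma D.3(a), we may choose affine coordinates in which $\mathbb B\subseteq\mathcal M\subseteq k\mathbb B$, where $\mathbb B$ is the unit ball of $\mathbb R^k$.

Each transition probability is a nonnegative affine function $f$ on $\mathcal M$. It can be written as $f(x)=f(0)u(x)$, where $u(x)=1-\langle y,x\rangle$, $\|y\|_2\le1$, and $0\le u\le d$ on $\mathcal M$. (If $f(0)=0$, then $f$ vanishes identically and we take $y=0$.)

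Let $\Phi$ be the barrier of Lemma D.3(b), and set $\Phi_t(x)=\Phi(x/(1+t))$ for $t>0$. Then $\Phi_t$ has the two properties in that lemma with respect to the set $(1+t)\mathcal M$. This set contains $\mathcal M+t\mathbb B$, and $u+t$ is nonnegative on it. Hence, for $x\in\mathcal M$,
$$\nabla^2\Phi_t(x)\succeq\frac{yy^\top}{(u(x)+t)^2},\qquad\|\nabla\Phi_t(x)\|_2\le\frac kt .$$

Let $\gamma=\beta/H$ and $\Psi=\int_\gamma^{2d}\Phi_t\,dt$. Integrating, and using $u+2d\ge2(u+\gamma)$, we obtain
$$\nabla^2\Psi(x)\succeq\frac{yy^\top}{2(u(x)+\gamma)},\qquad\|\nabla\Psi(x)\|_2\le k\log\frac{2d}\gamma .$$
For $x,x'\in\mathcal M$, write $x_s=sx+(1-s)x'$. By Jensen's inequality,
$$\langle\nabla\Psi(x)-\nabla\Psi(x'),x-x'\rangle\ge\int_0^1\frac{(u(x)-u(x'))^2}{2(u(x_s)+\gamma)}\,ds\ge2\Big(\sqrt{u(x)+\gamma}-\sqrt{u(x')+\gamma}\Big)^2 .$$

Define $T(x)=x+\nabla\Psi(x)$. Since $4\langle a,b\rangle\le\|a+b\|_2^2$, the left side above is at most $\|T(x)-T(x')\|_2^2/4$. Also $0\le\sqrt{u+\gamma}-\sqrt u\le\sqrt\gamma$. Therefore $\|T(x)-T(x')\|_2\le\sqrt\gamma$ implies
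$$\big|\sqrt{u(x)}-\sqrt{u(x')}\big|\le(1+8^{-1/2})\sqrt\gamma\le\sqrt{2\gamma}$$
for all transitions at once.

For each $(s,a)$, the numbers $f(0)$ sum to one over the next state. So the two next-state distributions have squared Hellinger distance at most $\gamma$. By Lemma D.1, $D_\pi(x,x')\le H\gamma=\beta$ for every $\pi$.

Let $\mathcal N_\beta$ be a maximal subset of $\mathcal M$ whose images under $T$ are more than $\sqrt\gamma$ apart. The set $T(\mathcal M)$ lies in a ball of radius $2k\log(2d/\gamma)$. Comparing volumes gives $|\mathcal N_\beta|\le(1+4k\log(2d/\gamma)/\sqrt\gamma)^k$, which implies the stated bound. ∎

### B.3 Proof of Lemma 5.3

Let $\mathcal F$ be the set of $\theta\in\mathcal N$ for which some $\pi_\theta\in\Pi$ has $D_{\pi_\theta}(\theta,\theta_0)>\Gamma d^2\alpha$. If $\mathcal F$ is empty, any $\mu$ works.

Otherwise, let $\nu$ be any distribution on $\mathcal F$, and draw $\theta_1,\dots,\theta_d$ independently from $\nu$. Corollary B.1 shows that
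$$\sum_{i\ne j}D_{\pi_{\theta_i}}(\theta_j,\theta_0)>d^2\alpha$$
for every outcome. Taking expectations gives $\mathbb E\,D_{\pi_{\theta_1}}(\theta_2,\theta_0)>\alpha$. So against every $\nu$, some mixture of the policies $\pi_\theta$ has payoff greater than $\alpha$. The minimax theorem for finite games gives a single $\mu$ with $D_\mu(\theta,\theta_0)>\alpha$ for all $\theta\in\mathcal F$. ∎

## Appendix C. Proof of Main Results in Section 5

### C.1 Guarantees for one batch

We begin with a standard maximum likelihood bound.

**Lemma C.1.** Let $\beta,\delta\in(0,1)$. From $t=t(\beta,\delta)$ episodes with policies drawn independently from $\mu$, one can compute $\tilde\theta\in\mathcal M$ such that $D_\mu(\tilde\theta,\theta^*)\le4\beta$ with probability at least $1-\delta$.

*Proof.* Let $\beta'=\delta^2/(8t)\le\beta$, and let $\tilde\theta$ maximize the likelihood over $\mathcal N_{\beta'}$. Take $\theta'\in\mathcal N_{\beta'}$ with $D_\mu(\theta',\theta^*)\le\beta'$. The laws of the data under $\theta'$ and $\theta^*$ are within total variation $\sqrt{2t\beta'}=\delta/2$.

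Suppose the data come from $\theta'$, and let $D_\mu(\theta,\theta')>\beta$. By Markov's inequality for the square root of the likelihood ratio, $\theta$ is at least as likely as $\theta'$ with probability at most $e^{-t\beta}$. Lemma 5.2 gives $\log(2|\mathcal N_{\beta'}|/\delta)=O(d\log(dHt/\delta))$, which is at most $t\beta$ when $C_0$ is large. A union bound and the triangle inequality for $\sqrt{D_\mu}$ finish the proof. ∎

**Lemma C.2.** Suppose that $\mathcal C$ contains a point $\theta^\circ$ with $\sup_{\pi\in\Pi_0}D_\pi(\theta^\circ,\theta^*)\le\beta$. In Algorithm 1, let $\mathcal E$ be the event that all $m$ estimates satisfy the bound of Lemma C.1, and let $\mathcal C'$ be the updated candidate set. Then:

(a) On $\mathcal E$, we have $\theta^\circ\in\mathcal C'$.

(b) On $\mathcal E$, an accepted parameter $\hat\theta$ satisfies $\sup_{\pi\in\Pi}D_\pi(\hat\theta,\theta^*)\le\Lambda\beta$.

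(c) $\mathbb E\big[|\mathcal C'|\,\mathbf 1\{\mathcal E\text{ holds and the batch rejects}\}\big]\le d|\mathcal C|/m$.

*Proof.* We use the triangle inequality for $\sqrt{D_\mu}$ throughout. On $\mathcal E$ we have $D_{\mu_i}(\tilde\theta_i,\theta^\circ)\le9\beta$ for all $i$, which proves (a).

An accepted $\theta_i$ then satisfies $D_{\mu_i}(\theta_i,\theta^\circ)\le64\Gamma d\beta$. Lemma 5.3 gives $D_\pi(\theta_i,\theta^\circ)\le\Lambda\beta/4$ for all $\pi\in\Pi$, and (b) follows.

For (c), call $\theta$ *good* if $D_{\mu(\theta)}(\theta,\theta^\circ)\le36\Gamma d\beta$. On $\mathcal E$, a good sample passes the test in line 4. Say that $\theta$ *escapes* a list of parameters if no member of the list is good and $D_{\mu(\theta')}(\theta,\theta^\circ)\le36\beta$ for every member $\theta'$. If $\mathcal E$ holds and the batch rejects, then every element of $\mathcal C'$ escapes $(\theta_1,\dots,\theta_m)$.

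Draw one more uniform sample $\theta_{m+1}$. Let $I$ be the set of $i\in[m+1]$ such that $\theta_i$ escapes the other $m$ samples. By exchangeability, the expectation in (c) is at most
$$|\mathcal C|\Pr(m+1\in I)=|\mathcal C|\,\frac{\mathbb E|I|}{m+1}.$$

It remains to show that $|I|<d$. Suppose $I$ contains $d\ge2$ indices. Each of the corresponding samples belongs to a list that another one escapes, so none of them is good. Also $D_{\mu(\theta_i)}(\theta_j,\theta^\circ)\le36\beta$ for any two distinct indices $i,j$ among them. Corollary B.1 with $\theta_0=\theta^\circ$ now shows that one of them is good, a contradiction. ∎

**Lemma C.3 (Correction).** Let $\epsilon,\delta\in(0,1)$. Suppose a known $\hat\theta\in\mathcal M$ satisfies
$$\sup_{\pi\in\Pi}D_\pi(\hat\theta,\theta^*)\le\alpha:=\frac{\epsilon}{16\Gamma d^2}.$$
Then one batch of at most $d\lceil128d^2\epsilon^{-2}\log(2d/\delta)\rceil$ episodes, using policies from $\Pi$, yields estimates with $\sup_{\pi\in\Pi}|\hat V^\pi-V^\pi|\le\epsilon/4$ with probability at least $1-\delta$.

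*Proof.* The set $\mathcal B=\{\theta\in\mathcal M:\sup_{\pi\in\Pi}D_\pi(\theta,\hat\theta)\le\alpha\}$ is known and contains $\theta^*$. It is compact, because each $D_\pi(\cdot,\hat\theta)$ is a sum of nonnegative continuous functions and hence lower semicontinuous.

Apply Lemma D.4 to $\mathcal B-\hat\theta$. This gives known points $\theta_1,\dots,\theta_k\in\mathcal B$ with $k<d$, such that $\theta^*-\hat\theta=\sum_jc_j(\theta_j-\hat\theta)$ for some unknown $c\in[-1,1]^k$. Let $z_\pi=(V^\pi_{\theta_j}-V^\pi_{\hat\theta})_{j\le k}$. By Lemma 5.1,
$$|V^\pi-V^\pi_{\hat\theta}-\langle c,z_\pi\rangle|\le\Gamma d\alpha\qquad\text{for all }\pi\in\Pi.\tag{C.1}$$

Apply Lemma D.4 again to choose $\pi_1,\dots,\pi_l\in\Pi$ with $l<d$, such that $z_\pi=\sum_ib_i(\pi)z_{\pi_i}$ with $|b_i(\pi)|\le2$. Play each $\pi_i$ for $\lceil128d^2\epsilon^{-2}\log(2d/\delta)\rceil$ episodes, and let $\bar V_i$ be its average return. Set
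$$\hat V^\pi=V^\pi_{\hat\theta}+\sum_ib_i(\pi)\big(\bar V_i-V^{\pi_i}_{\hat\theta}\big).$$
By Hoeffding's inequality, $|\bar V_i-V^{\pi_i}|\le\epsilon/(16d)$ for all $i$ with probability at least $1-\delta$. Applying (C.1) to $\pi$ and to each $\pi_i$ then bounds the error by $(1+2l)\Gamma d\alpha+2l\epsilon/(16d)\le\epsilon/4$. ∎

### C.2 Proof of Theorem 5.4

Let $\beta=\epsilon^2/(16\Lambda)$ and $\mathcal C=\mathcal N=\mathcal N_\beta$. Set
$$J'=\min\{J,\lceil\log(20|\mathcal N|)\rceil\},\qquad m=\big\lceil d(20|\mathcal N|)^{1/J'}\big\rceil,\qquad\delta=\frac1{20J'm}.$$
Repeat Algorithm 1 with $\Pi=\Pi_0$ until it accepts some $\hat\theta$, giving up after $J'$ batches or if $\mathcal C$ becomes empty. After an acceptance, return a policy that maximizes $V^\pi_{\hat\theta}$ over $\Pi_0$ to within $\epsilon/4$.

Some estimate fails with probability at most $1/20$. If none fails and all $J'$ batches reject, then the final candidate set is nonempty by Lemma C.2(a). By Lemma C.2(c) and Markov's inequality, this happens with probability at most $|\mathcal N|(d/m)^{J'}\le1/20$.

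Outside these two events, Lemma C.2(b) gives $|V^\pi_{\hat\theta}-V^\pi|\le\sqrt{2\Lambda\beta}<3\epsilon/8$ for all $\pi\in\Pi_0$. So the returned policy is $\epsilon$-optimal.

The number of episodes is at most $J'm\,t(\beta,\delta)$, and $m=O(d|\mathcal N|^{1/J})$. Lemma 5.2 gives the stated bound. ∎

### C.3 Proof of Theorem 5.5

If $R<d\log(KH)$, then $K\le R^2\le d\log(KH)R$, and one arbitrary batch suffices. Assume from now on that $R\ge d\log(KH)$.

**Parameters.** Let $\eta=1/(2+\sqrt{J_0})$, and define
$$\epsilon_0=1,\qquad\epsilon_j=\max\Big\{\epsilon_{j-1}R^{-\eta},\sqrt{\epsilon_{j-1}/R}\Big\},\qquad\beta_j=\frac{\epsilon_j}{16\Lambda\Gamma d^2}.$$
Let $L$ be the first index with $\epsilon_L\le R/K$. The quantity $\log_R(R\epsilon_j)$ starts at 1 and stays positive. At each step it either drops by $\eta$ or halves, until it is at most $\log_R(R^2/K)$. Hence $\epsilon_L>1/R$ and $L\le1/\eta+J_1$. Set
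$$\mathcal N=\mathcal N_{\beta_L},\quad m=\lceil2dR^{1-\eta}\rceil,\quad F=\Big\lceil\frac{\log(K2^L|\mathcal N|)}{(1-\eta)\log R}\Big\rceil,\quad\delta=\frac1{Km(F+2L)} .$$

> **Algorithm 2: Batched policy elimination**
>
> 1. Set $\mathcal C=\mathcal N$. This set carries over from phase to phase.
> 2. For $j=1,\dots,L$:
>    - Repeat Algorithm 1 with $\Pi_{j-1},\beta_j,m,\delta$ until it accepts some $\hat\theta$.
>    - Run the batch of Lemma C.3 with $\hat\theta,\Pi_{j-1},\epsilon_j,\delta$.
>    - Set $\Pi_j=\{\pi\in\Pi_{j-1}:\hat V^\pi\ge\sup_{\pi'\in\Pi_{j-1}}\hat V^{\pi'}-\epsilon_j/2\}$.
> 3. Play any policy of $\Pi_L$ in one last batch.
>
> If $\mathcal C$ becomes empty or the total number of rejections reaches $F$, abort and play an arbitrary policy in one last batch.

The algorithm stops when the $K$ episodes are used up. We analyze line 2 as though it were not interrupted, which can only increase the regret and the number of batches.

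**Failure probability.** Let $\mathcal G$ be the event that every use of Lemma C.1, and of Hoeffding's inequality in Lemma C.3, meets its bound. Then $\Pr(\mathcal G^c)\le1/K$. Fix $\theta^\circ\in\mathcal N$ with $\sup_{\pi\in\Pi_0}D_\pi(\theta^\circ,\theta^*)\le\beta_L$. On $\mathcal G$, this point stays in $\mathcal C$.

Let $a$ and $f$ count the acceptances and rejections so far, and define
$$Z=|\mathcal C|\,R^{(1-\eta)f}\,2^{-a}\,\mathbf 1\{\text{no estimate has failed so far}\}.$$
In one call of Algorithm 1, acceptance contributes at most $Z/2$ to the conditional mean of the next value of $Z$. By Lemma C.2(c) and the choice of $m$, so does rejection. Thus $Z$ is a nonnegative supermartingale that starts at $|\mathcal N|$.

If the algorithm aborts on $\mathcal G$, then $Z\ge R^{(1-\eta)F}2^{-L}\ge K|\mathcal N|$. This has probability at most $1/K$. Failures and aborts therefore add at most 2 to the expected regret.

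**Regret.** Suppose that $\mathcal G$ holds and there is no abort. By Lemmas C.2(b) and C.3 and induction, each $\Pi_j$ contains an optimal policy and consists of $\epsilon_j$-optimal policies. Up to a factor $\mathrm{poly}(d,\log(KH))$:

- A call of Algorithm 1 in phase $j$ has regret at most $R^{1-\eta}\epsilon_{j-1}/\epsilon_j\le R$.
- The correction batch of phase $j$ has regret at most $\epsilon_{j-1}/\epsilon_j^2\le R$.
- The last batch has regret at most $K\epsilon_L\le R$.

**Number of batches.** There are at most $F+2L+1$ batches. Since $R\ge d\log(KH)$, Lemma 5.2 gives $\log|\mathcal N|\le\frac{d-1}2\log H+O(d\log R)$. Also $\log K\le2\log R$ and $1/(1-\eta)\le1+2\eta$. Therefore
$$F+2L+1\le(1+2\eta)J_0+O(d+L)=J_0+O(\sqrt{J_0}+d+J_1).$$
This number is itself at most $\mathrm{poly}(d,\log(KH))$, so summing the regret over the batches completes the proof. ∎

### C.4 Proof of Corollary 5.6

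Parts (a) and (b) combine Theorems 4.1(i) and 5.4. In (b), the condition $H\ge d^3$ ensures that $\log q=\Omega(\log H)$ and $\zeta\le H^{O(1)}$. The constant in that lower bound depends on the polynomial allowed for the sample size.

For (c), the hypotheses give $H\ge K\ge(d\log H)^{2C}$. For large $C$, it follows that $\log(q^{d-1}/6)=\Omega(d\log H)$ and $\log(71d\lambda^{3/2}\kappa\sqrt K)=O(\log K)$. Theorem 4.1(ii) then gives $J=\Omega(d\log H/\log K)$.

If $J\le\kappa$, Proposition 4.3 yields
$$2^J\ge\frac{\log K}{2\log(17J^2\kappa)}\ge\frac{\log K}{8\log\kappa}.$$
If $J>\kappa$, then $J>\log K$. In both cases $J=\Omega(\log(\log K/\log\kappa))$.

For the upper bound, apply Theorem 5.5 with $R=\sqrt{\kappa K}$. For large $C$, its polynomial factor is at most $\sqrt\kappa$. Finally, $d\le d\log H/\log K$ because $H\ge K$. ∎

## Appendix D. Auxiliary Lemmas

**Lemma D.1 (Hellinger distance; standard).** The function $\sqrt D$ is a metric, $\mathrm{TV}\le\sqrt{2D}$, and $2D\le\mathrm{KL}$. If the conditional laws of two processes have squared Hellinger distance at most $\gamma$ at each of $t$ steps, for every history, then their joint laws satisfy $D\le1-(1-\gamma)^t\le t\gamma$.

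**Lemma D.2 (Binomial tails).** If $S\sim\mathrm{Bin}(t,w)$, then $\Pr(|\sqrt S-\sqrt{tw}|\ge\sqrt\lambda)\le2e^{-\lambda}$.

This is the Chernoff bound combined with $\mathrm{KL}(\mathrm{Ber}(x)\,\|\,\mathrm{Ber}(w))\ge(\sqrt x-\sqrt w)^2$.

**Lemma D.3.** Let $\mathcal K\subset\mathbb R^k$ be compact and convex with nonempty interior.

(a) (John's theorem.) Some affine image of $\mathcal K$ contains the unit ball and lies in the concentric ball of radius $k$.

(b) (Nesterov and Nemirovskii, 1994; Lee and Yue, 2021.) The set $\mathcal K$ has a $k$-self-concordant barrier $\Phi$. In particular, $\Phi$ is convex and three times continuously differentiable on the interior of $\mathcal K$. For every interior point $x$, the ellipsoid $\{z:(z-x)^\top\nabla^2\Phi(x)(z-x)<1\}$ lies in $\mathcal K$, and $\langle\nabla\Phi(x),z-x\rangle\le k$ for all $z\in\mathcal K$.

**Lemma D.4 (Barycentric spanners; Awerbuch and Kleinberg, 2008).** Every bounded set $X\subset\mathbb R^k$ contains a basis of its span in which all points of $X$ have coefficients in $[-2,2]$. If $X$ is compact, the basis can be chosen so that the coefficients lie in $[-1,1]$.
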